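# Projective splitting with stored separators: convergence without viscosity and a sharp test for relative errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wega, Zegeye and Boikanyo approximate a zero of a sum of finitely many maximally monotone mappings on a Hilbert space by averaging, with fixed summable weights, the projections onto all separating half-spaces found so far, and then adding a viscosity term. We ask whether the method still finds a zero when that term is removed. Assume that a zero exists and that the step sizes lie in a compact subinterval of $(0,\infty)$. If the resolvent errors tend to zero, we prove weak convergence to a solution for all positive weights with sum at most one. Under the usual relative error criterion, the answer depends on the tail sums $\beta_n$ of the weights. Weak convergence to a solution holds if
$$\sum_n \frac{1}{n\log^2\big(2+1/(n\beta_n)\big)}=\infty .$$
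If this series converges and $\inf_n\beta_{n+1}/\beta_n>0$, then, for suitable step sizes, arbitrarily small relative errors can make the iterates converge weakly to a non-solution. This happens even for linear mappings with a unique zero.

**Keywords:** decomposable separators, Hilbert spaces, maximally monotone mapping, relative errors, weak convergence

**MSC 2020:** 47H05, 47H09, 47J25, 90C25

## 1 Introduction

Let $H$ be a real Hilbert space. A mapping $A:H\to2^H$ with graph $\operatorname{Gph}(A)$ is *monotone* when $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in\operatorname{Gph}(A)$. It is *maximally monotone* when, in addition, it has no proper monotone extension. Its resolvents $(I+\lambda A)^{-1}$, $\lambda>0$, are then everywhere defined and nonexpansive. Given maximally monotone mappings $A_1,\dots,A_m$, $m\ge2$, we study the inclusion
$$0\in A_1z+\dots+A_mz. \tag{1}$$

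In 2009, Eckstein and Svaiter [1] lifted (1) to the space
$$V=\{(z,w_1,\dots,w_m)\in H^{m+1}:w_1+\dots+w_m=0\}$$
and its *extended solution set*
$$S=\{(z,w_1,\dots,w_m)\in V:w_k\in A_kz,\ k=1,\dots,m\}.$$
At the iterate $u_n\in V$, their projective splitting method evaluates one resolvent of each mapping, possibly with a relative error. It builds a half-space $H_n\supset S$ from the results and projects onto it.

Combettes and Eckstein [2] later allowed block activation and bounded delays. Johnstone and Eckstein [3] allowed forward steps, and Alves et al. [4] combined relative errors with inertia; see [5] for a survey. These analyses share one mechanism. The newest half-space is used with a relaxation parameter bounded away from zero, so the residuals tend to zero, and a closedness property then places the weak limit in $S$.

In 2020, Wega, Zegeye and Boikanyo [6] proposed to keep every half-space. With $T_i$ the projection onto $H_i$, $f$ a contraction and $\{\beta_n\}$ strictly decreasing from $\beta_0=1$, their iteration is
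$$u_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)\Big(\beta_nu_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_iu_n\Big). \tag{2}$$
Under standard conditions on $\{\alpha_n\}$, they obtained strong convergence to a point of $S$.

A viscosity term normally turns weak convergence into strong convergence. In (2) it may be doing more. The weights $\beta_{i-1}-\beta_i$ are summable, so the newest half-space has almost no influence and the mechanism described above is lost. For $\alpha_n\equiv0$, classical arguments [7] give a weak limit in $F=\bigcap_iH_i$, but $F$ can be larger than $S$.

**Question 1.** If the contraction is removed from (2), is the weak limit still a solution? Does the answer change when the resolvents are computed with relative errors?

We answer both parts, assuming $S\neq\emptyset$ and step sizes bounded away from $0$ and $\infty$.

For exact resolvents, or errors tending to zero, the limit is a solution for all admissible weights (Corollary 3.5). This follows from a convergence principle that needs no estimate of the residuals (Theorem 3.4). The principle applies to Fejér monotone sequences that asymptotically respect each of their separators. For such methods it also removes the delay bounds required in [2,3].

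For relative errors there is a threshold, given by an integral test. One direction holds for all weights (Theorem 3.8). The converse holds when the tail sums of the weights decrease at most by a fixed factor per step (Theorem 3.11). In the scale $\beta_n\approx n^{-1}\exp(-\log^\gamma n)$, the critical exponent is $\gamma=1/2$. In particular, the first result cannot be obtained from the usual separation estimate alone, since that estimate also holds under relative errors.

## 2 Preliminaries

We give $V$ the product norm and write $t_+=\max\{t,0\}$. A sequence $\{u_n\}$ is *Fejér monotone* with respect to a set $C$ if $\|u_{n+1}-\hat u\|\le\|u_n-\hat u\|$ for all $n$ and all $\hat u\in C$.

**Lemma 2.1.** [1] *A point $z$ solves (1) if and only if it is the first component of a point of $S$. For $(x_k,y_k)\in\operatorname{Gph}(A_k)$, $k=1,\dots,m$, the decomposable separator*
$$\varphi(z,w_1,\dots,w_m)=\sum_k\langle z-x_k,y_k-w_k\rangle$$
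*is affine on $V$ and nonpositive on $S$. Its gradient is $(\sum_ky_k,x_1-\bar x,\dots,x_m-\bar x)$, where $\bar x=\frac1m\sum_kx_k$.*

**Lemma 2.2.** [8, Theorem 5.5] *If a sequence is Fejér monotone with respect to a nonempty set $C$ and all its weak cluster points lie in $C$, then it converges weakly to a point of $C$.*

The next lemma is immediate from maximality. We apply it to the maximally monotone mapping $\mathbf A=A_1\times\dots\times A_m$ on $H^m$.

**Lemma 2.3.** *If $(X_n,Y_n)\in\operatorname{Gph}(\mathbf A)$, $X_n\rightharpoonup X$, $Y_n\rightharpoonup Y$ and $\langle X_n,Y_n\rangle\to\langle X,Y\rangle$, then $(X,Y)\in\operatorname{Gph}(\mathbf A)$.*

**Lemma 2.4.** *Let $K$ be a compact metric space. Let $\varphi_\xi$, $\xi\in K$, be affine functions on $V$ with uniformly bounded gradients, such that $\xi\mapsto\varphi_\xi(u)$ is continuous for each $u$. Let $P=\{u:\ell_i(u)\le0,\ i=1,\dots,N\}$, where the $\ell_i$ are continuous and affine. If $g=\max_\xi\varphi_\xi$ attains the minimum value $0$ on $P$, then there are a probability measure $\nu$ on $K$ and numbers $\mu_i\ge0$ with*
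$$\int_K\varphi_\xi(u)\,d\nu(\xi)+\sum_{i=1}^N\mu_i\ell_i(u)=0,\quad\forall u\in V.$$

This is the optimality condition $0\in\partial g(u^*)+N_P(u^*)$ at a minimizer $u^*$. Indeed, the normal cone $N_P(u^*)$ is generated by the gradients of the active $\ell_i$, and every subgradient of $g$ is an average of gradients of active $\varphi_\xi$ (see [9, Chapter 4]).

## 3 Main results

Throughout, $S\ne\emptyset$ and the step sizes satisfy $\lambda_{k,n}\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$. We fix weights $\omega_i>0$ with $\sum_{i\ge1}\omega_i\le1$ and put
$$\beta_n=\sum_{i>n}\omega_i .$$
The bracket in (2) depends only on the differences $\omega_i=\beta_{i-1}-\beta_i$, so this normalization loses nothing.

**Algorithm 3.1.**

**Step 0:** Choose $u_1\in V$.

**Step 1:** Given $u_n=(z_n,w_{1,n},\dots,w_{m,n})$, find $(x_{k,n},y_{k,n})\in\operatorname{Gph}(A_k)$ with
$$x_{k,n}+\lambda_{k,n}y_{k,n}=z_n+\lambda_{k,n}w_{k,n}+e_{k,n},\quad k=1,\dots,m.$$

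**Step 2:** Let $\varphi_n$ be the separator of these points, let $H_n=\{u\in V:\varphi_n(u)\le0\}$, and let $T_n$ be the projection onto $H_n$.

**Step 3:** Set $u_{n+1}=u_n+\sum_{i=1}^n\omega_i(T_iu_n-u_n)$ and return to Step 1.

When all errors $e_{k,n}$ vanish, this is (2) with $\alpha_n\equiv0$. We write
$$F=\bigcap_{i\ge1}H_i,\qquad r_n=\operatorname{dist}(u_n,H_n),\qquad E_n=\sum_{i\le n}\omega_i\operatorname{dist}(u_n,H_i)^2 .$$

**Remark 3.1.** (i) We have $S\subset F$. The equality asserted in [6, Remark 3.7] can fail. Take $H=\mathbb R$, $A_k=I$, unit step sizes, exact resolvents and $u_1=(1,0,\dots,0)$. Then $z_n>0$ and $H_n=\{z\le z_n/2\}$ for all $n$, while $S=\{0\}$. The same is true for (2) with $f=0$.

(ii) Since $\omega_n\to0$, the limit $E_n\to0$ does not by itself give $r_n\to0$. For (2), the latter can be recovered from strong convergence to some $u^*\in F$, because $r_n\le\|u_n-u^*\|$. This argument is not available here.

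**Lemma 3.2.** *For arbitrary errors, the sequence generated by Algorithm 3.1 is Fejér monotone with respect to $F$. Moreover, $\sum_nE_n<\infty$, $\operatorname{dist}(u_n,H_i)\to0$ for each $i$, and $\{u_n\}$ converges weakly to a point of $F$.*

**Proof.** For $\hat u\in F$ we have $\|T_iu-\hat u\|^2\le\|u-\hat u\|^2-\operatorname{dist}(u,H_i)^2$. Since $u_{n+1}$ is a convex combination of $u_n,T_1u_n,\dots,T_nu_n$, it follows that
$$\|u_{n+1}-\hat u\|^2\le\|u_n-\hat u\|^2-E_n .$$
Hence $\sum E_n<\infty$, and $\operatorname{dist}(u_n,H_i)\to0$ because $\omega_i>0$. All weak cluster points therefore lie in $F$, and Lemma 2.2 applies. $\square$

The following alternative replaces the usual residual estimate. The form $B$ in its proof is in the spirit of Fitzpatrick's convex representation of monotone mappings [10].

**Lemma 3.3.** *Let $\varphi_i$, $i\ge1$, be the separators of bounded sequences $(x_{k,i},y_{k,i})\in\operatorname{Gph}(A_k)$, and let $F=\bigcap_i\{\varphi_i\le0\}$. Suppose that $u^*=(z^*,w_1^*,\dots,w_m^*)\in F$ and*
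$$x_{k,i}-z^*+\lambda_{k,i}(y_{k,i}-w_k^*)\rightharpoonup0\quad\text{as }i\to\infty,\quad k=1,\dots,m. \tag{3}$$
*Then either $u^*\in S$, or there is $\hat u\in F$ with $\limsup_i\varphi_i(\hat u)<0$.*

**Proof.** Suppose that there is no such $\hat u$. Put $X_i=(x_{k,i})_k$, $Y_i=(y_{k,i})_k$ and
$$\xi_i=(X_i,Y_i,\langle X_i,Y_i\rangle)\in H^m\times H^m\times\mathbb R .$$
Let $K_N$ be the weak closure of $\{\xi_i:i>N\}$. In the weak topology, $K_0$ is compact and metrizable. For $\xi=(X,Y,s)$, $\xi'=(X',Y',s')$ and $u=(z,w)\in V$, define
$$\varphi_\xi(u)=\Big\langle z,\sum_ky_k\Big\rangle+\langle X,w\rangle-s,\qquad B(\xi,\xi')=s+s'-\langle X,Y'\rangle-\langle X',Y\rangle .$$
Then $\varphi_{\xi_i}=\varphi_i$ and $B(\xi_i,\xi_j)=\langle X_i-X_j,Y_i-Y_j\rangle\ge0$. The function $B$ is affine and weakly continuous in each variable separately. Hence $B\ge0$ on $K_0\times K_0$. Likewise, $\varphi_\xi(u^*)\le0$ on $K_0$.

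**Step 1.** *There is a probability measure $\nu$ on $K_0$ such that $\nu(K_N)>0$ for all $N$ and $\int\varphi_\xi(u)\,d\nu(\xi)=0$ for all $u\in V$.*

Fix $N\geq 1$. By our supposition, the function $\sup_{i>N}\varphi_i=\max_{\xi\in K_N}\varphi_\xi$ is nonnegative on the polyhedron $\{\varphi_1\le0,\dots,\varphi_N\le0\}$. It is nonpositive at $u^*$, so its minimum there is $0$.

Apply Lemma 2.4, regard the multipliers as point masses at $\xi_1,\dots,\xi_N$, and normalize. This gives a probability measure $\nu_N$ with $\nu_N(K_N)>0$ and $\int\varphi_\xi\,d\nu_N\equiv0$. Take $\nu=\sum_{N\geq1}2^{-N}\nu_N$.

**Step 2.** *Every $\xi=(X,Y,s)$ in the support of $\nu$ satisfies $\varphi_\xi(u^*)=0$ and $s=\langle X,Y\rangle$.*

The first equality holds because $\xi\mapsto\varphi_\xi(u^*)$ is continuous, nonpositive and has integral zero.

For the second, let $\bar\xi=(\bar X,\bar Y,\bar s)$ be the barycenter of $\nu$, so that $\varphi_{\bar\xi}\equiv0$ on $V$. Evaluating at $0$ and at the points $(z,0)$ gives $\bar s=0$ and $\sum_k\bar y_k=0$. Thus $(0,\bar Y)\in V$, and evaluating there gives $\langle\bar X,\bar Y\rangle=0$. Therefore $B(\bar\xi,\bar\xi)=0$.

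The continuous function $\xi\mapsto B(\xi,\bar\xi)=\int B(\xi,\xi')\,d\nu(\xi')$ is nonnegative on $K_0$ and has integral $B(\bar\xi,\bar\xi)=0$. So it vanishes on the support. For $\xi$ in the support, the same reasoning shows that $B(\xi,\cdot)$ vanishes on the support. In particular, $0=B(\xi,\xi)=2(s-\langle X,Y\rangle)$.

**Step 3.** *We have $u^*\in S$.*

The support of $\nu$ meets each of the nested compact sets $K_N$, so it contains a point $\xi=(X,Y,s)$ of their intersection. Choose a subsequence along which $\xi_i\rightharpoonup\xi$ and $\lambda_{k,i}\to\lambda_k>0$ for each $k$. By Step 2 and Lemma 2.3, $(X,Y)\in\operatorname{Gph}(\mathbf A)$.

By (3), $z^*-x_k=\lambda_k(y_k-w_k^*)$. Using Step 2 again,
$$0=\varphi_\xi(u^*)=\sum_k\langle z^*-x_k,y_k-w_k^*\rangle=\sum_k\lambda_k\|y_k-w_k^*\|^2 .$$
Hence $(z^*,w_k^*)=(x_k,y_k)\in\operatorname{Gph}(A_k)$ for each $k$. $\square$

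In the first main theorem no update rule is prescribed, and the resolvents may be evaluated at outdated iterates.

**Theorem 3.4.** *Let $u_n=(z_n,w_{1,n},\dots,w_{m,n})$ be a sequence in $V$. Let $H_i=\{\varphi_i\le0\}$, where $\varphi_i$ is the separator of points $(x_{k,i},y_{k,i})\in\operatorname{Gph}(A_k)$ satisfying*
$$x_{k,i}+\lambda_{k,i}y_{k,i}=z_{n(k,i)}+\lambda_{k,i}w_{k,n(k,i)}+e_{k,i}. \tag{4}$$
*Assume that $n(k,i)\to\infty$ and $\|e_{k,i}\|\to0$ as $i\to\infty$, and that*

*(a) $\{u_n\}$ is Fejér monotone with respect to $F=\bigcap_iH_i$;*

*(b) $\operatorname{dist}(u_n,H_i)\to0$ as $n\to\infty$, for each fixed $i$.*

*Then $\{u_n\}$ converges weakly to a point of $S$.*

**Proof.** By Lemma 2.2, $u_n\rightharpoonup u^*\in F$. Comparing (4) with a point of $S$ and using nonexpansiveness of the resolvents, we see that the $x_{k,i}$ are bounded. By (4), so are the $y_{k,i}$. Also, (4) implies (3).

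Suppose that $u^*\notin S$, and take $\hat u$ from Lemma 3.3. The gradients $\nabla\varphi_i$ are bounded, so there are $N$ and $\varepsilon>0$ such that every $H_i$ with $i>N$ contains the closed ball of radius $\varepsilon$ about $\hat u$. Let $U$ be the orthogonal complement of $\{\nabla\varphi_1,\dots,\nabla\varphi_N\}$ in $V$. Then $\hat u+\varepsilon v\in F$ whenever $v\in U$ and $\|v\|\le1$.

We now use the classical argument for Fejér monotone sequences with an interior point (cf. [8, Proposition 5.10]). Expanding (a) at $\hat u+\varepsilon v$ and maximizing over $v$ gives
$$2\varepsilon\|P_U(u_{n+1}-u_n)\|\le\|u_n-\hat u\|^2-\|u_{n+1}-\hat u\|^2 .$$
Thus $\{P_Uu_n\}$ converges strongly. Since $U$ has finite codimension, $u_n\to u^*$ strongly.

The convergence in (3) is therefore strong, and
$$0\ge\varphi_i(u^*)=\sum_k\lambda_{k,i}\|y_{k,i}-w_k^*\|^2+o(1).$$
Hence $y_{k,i}\to w_k^*$ and $x_{k,i}\to z^*$. The graphs are closed, so $u^*\in S$, a contradiction. $\square$

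Taking $n(k,i)=i$ and using Lemma 3.2, we answer the first part of Question 1.

**Corollary 3.5.** *If $\|e_{k,n}\|\to0$ for each $k$, then the sequence generated by Algorithm 3.1 converges weakly to a point of $S$.*

One projection per iteration also suffices.

**Corollary 3.6.** *Let the separators be generated by (4), with $n(k,i)\to\infty$ and $\|e_{k,i}\|\to0$. Let $u_{n+1}=T_{\iota(n)}u_n$, where $\iota$ takes each value $i\geq1$ infinitely often, with gaps bounded by a number depending on $i$. Then $\{u_n\}$ converges weakly to a point of $S$.*

**Proof.** For $\hat u\in F$, we have $\|u_{n+1}-\hat u\|^2\le\|u_n-\hat u\|^2-\|u_{n+1}-u_n\|^2$. This gives (a) and $\|u_{n+1}-u_n\|\to0$. For fixed $i$, each iterate is within a bounded number of steps of an iterate in $H_i$, which gives (b). $\square$

Here the uniform bounds of [2] on delays and activation gaps are not needed. The price is that the separators must be stored.

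We turn to relative errors. For $\sigma\in[0,1)$ we use the criterion
$$\|e_{k,n}\|^2\le\sigma^2\big(\|z_n-x_{k,n}\|^2+\lambda_{k,n}^2\|y_{k,n}-w_{k,n}\|^2\big),\quad\forall k,n, \tag{5}$$
which goes back to Solodov and Svaiter [11] and appears in this form in [4]. Define
$$\Sigma=\sum_{n\ge1}\frac1{n\log^2\big(2+1/(n\beta_n)\big)} .$$

**Lemma 3.7.** *If a run of Algorithm 3.1, with arbitrary errors, satisfies $\liminf_nr_n>0$, then $\Sigma<\infty$.*

**Proof.** Put $\delta_n=\|u_{n+1}-u_n\|$ and $D=\operatorname{dist}(u_1,F)$, so that $r_n\le D$. Step 3 of the algorithm is a unit gradient step on the function $\Phi_n=\frac12\sum_{i\le n}\omega_i\operatorname{dist}(\cdot,H_i)^2$, whose gradient is $1$-Lipschitz. Hence
$$0\le2\Phi_n(u_{n+1})\le E_n-\delta_n^2,\qquad E_{n+1}=2\Phi_n(u_{n+1})+\omega_{n+1}r_{n+1}^2 .$$
It follows that $\delta_n\to0$ and
$$\sum_{n=p}^{q-1}\delta_n^2\le E_p+D^2\sum_{p<i<q}\omega_i,\quad p<q. \tag{6}$$

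Choose $r>0$ and $N_0$ such that $r_n\ge r$ and $\delta_n\le r/8$ for $n\ge N_0$. We have $\sum\delta_n=\infty$, since strong convergence to a point of $F$ would force $r_n\to0$. So we can split the integers $n\ge N_0$ into consecutive blocks $I_j=[N_j,N_{j+1})$ with
$$r/8\le\sum_{n\in I_j}\delta_n\le r/4 .$$
Put $L_j=N_{j+1}-N_j$, $W_j=\sum_{i\in I_j}\omega_i$ and $\mathcal E_j=\sum_{n\in I_j}E_n$. By Lemma 3.2, $\sum\mathcal E_j<\infty$.

If $i\in I_j$ and $n\in I_{j+1}$, then $\|u_n-u_i\|\le r/2$, so $\operatorname{dist}(u_n,H_i)\ge r/2$. Therefore
$$W_jL_{j+1}\le4\mathcal E_{j+1}/r^2 . \tag{7}$$

**Step 1.** *For large $j$, we have $L_j\ge2L_{j-1}$ and $N_{j+1}\le3L_j$.*

Apply (6) with $q=N_{j+1}$ and with $p\in I_{j-1}$ chosen so that $E_p\le\mathcal E_{j-1}/L_{j-1}$. The Cauchy–Schwarz inequality and (7) give
$$\frac{r^2}{64L_j}\le\frac{\mathcal E_{j-1}}{L_{j-1}}+\frac{4D^2}{r^2}\Big(\frac{\mathcal E_j}{L_j}+\frac{\mathcal E_{j+1}}{L_{j+1}}\Big).$$
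Since $\mathcal E_j\to0$, we get $4/L_j\le1/L_{j-1}+1/L_{j+1}$ for all large $j$.

If $L_j<2L_{j-1}$ for one such $j$, then $L_{j+1}<L_j/2$. By induction, the lengths would then be more than halved at every later index, which is impossible for positive integers. This proves the first inequality. The second follows by summing a geometric series.

**Step 2.** *With $\Lambda_j=\log(N_{j+1}/N_j)$, we have $\sum_j1/\Lambda_j<\infty$.*

For large $j$, Step 1 gives $\sum_{i\in I_j}i\omega_i\le3W_jL_{j+1}$. By (7), $\sum_i i\omega_i<\infty$, and hence $\sum_p\beta_p<\infty$. Letting $q\to\infty$ in (6) and summing over $p$, we obtain
$$\sum_nn\delta_n^2\le\sum_p(E_p+D^2\beta_p)<\infty .$$
Since $\sum_{n\in I_j}1/n\le2\Lambda_j$, the Cauchy–Schwarz inequality yields $r^2/64\le2\Lambda_j\sum_{n\in I_j}n\delta_n^2$. The claim follows.

**Step 3.** For large $j$ and $n\in I_j$, Step 1 and (7) give
$$\beta_n\le\sum_{l\ge j}W_l\le\frac4{r^2L_{j+1}}\sum_{l>j}\mathcal E_l\le\frac1{N_{j+2}} .$$
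The contribution of $I_j$ to $\Sigma$ is thus at most
$$\sum_{n\in I_j}\frac1{n\log^2(N_{j+2}/n)}\le2\int_{N_j}^{N_{j+1}}\frac{dx}{x\log^2(N_{j+2}/x)}\le\frac2{\Lambda_{j+1}} .$$
By Step 2, $\Sigma<\infty$. $\square$

**Theorem 3.8.** *If $\Sigma=\infty$ and the errors satisfy (5) for some $\sigma<1$, then the sequence generated by Algorithm 3.1 converges weakly to a point of $S$.*

**Proof.** We start with the standard separation estimate (cf. [4, Lemma 3.3]). Put $a_k=z_n-x_{k,n}$, $b_k=y_{k,n}-w_{k,n}$ and $\rho_n^2=\sum_k(\|a_k\|^2+\|b_k\|^2)$. Since $e_{k,n}=\lambda_{k,n}b_k-a_k$, criterion (5) gives
$$2\lambda_{k,n}\langle a_k,b_k\rangle\ge(1-\sigma^2)\big(\|a_k\|^2+\lambda_{k,n}^2\|b_k\|^2\big).$$
Hence $\varphi_n(u_n)\ge\eta\rho_n^2$, where $\eta=\frac12(1-\sigma^2)\min\{\underline\lambda,1/\overline\lambda\}$. By Lemma 2.1, $\|\nabla\varphi_n\|\le\sqrt m\,\rho_n$. As $\varphi_n(u_n)\le\|\nabla\varphi_n\|r_n$, we obtain $\eta\rho_n\le\sqrt m\,r_n$.

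By Lemma 3.7, $\rho_n\to0$ along a subsequence. Let $u^*$ be the weak limit from Lemma 3.2. Along this subsequence, $x_{k,n}\rightharpoonup z^*$ and $y_{k,n}\rightharpoonup w_k^*$. Since $\sum_k w_{k,n}=0$, we also have
$$\sum_k\langle x_{k,n},y_{k,n}\rangle\to0=\sum_k\langle z^*,w_k^*\rangle .$$
Lemma 2.3 gives $u^*\in S$. $\square$

To prove that the test is sharp, we need two lemmas on real sequences. In their proofs, $c$ and $C$ denote positive constants that do not depend on the running indices.

**Lemma 3.9.** *Let $\psi$ be a nondecreasing integer-valued function on the integers $a\ge a_0\geq0$. Suppose that $h(a)=\psi(a)-a\ge1$ and $\sum_a h(a)^{-2}<\infty$. Then there are $p_l>0$, $l\ge0$, with*
$$\sum_lp_l^2<\infty,\qquad\frac12\le\frac{p_{l+1}}{p_l}\le2,\qquad1\le\sum_{l=a}^{\psi(a)}p_l\le C\quad(a\ge a_0).$$

**Proof.** Put $a_{j+1}=\psi(a_j)$. Let $\mu_j=h(a_j^*)$ be the minimum of $h$ on $[a_j,a_{j+1}]$. Then $\mu_j\le a_{j+1}-a_j$ and $\mu_j\le a_{j+2}-a_{j+1}$.

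For $j\geq1$ and $0\le s<\mu_{j-1}$, the integer $a_j^*-s$ lies in $(a_{j-1},a_{j+1}]$. Since $\psi$ is nondecreasing, $h(a_j^*-s)\le\mu_j+s$. Hence
$$\sum_{a_{j-1}<a\le a_{j+1}}\frac1{h(a)^2}\ge\frac1{\mu_j}-\frac1{\mu_j+\mu_{j-1}}\ge\frac3{4\mu_j}-\frac1{4\mu_{j-1}} .$$
Summing over $j$ shows that $\sum_j1/\mu_j<\infty$.

Let $J_j$ be the set of integers within distance $\mu_j$ of $a_{j+1}$, so that $J_j\subset[a_j,a_{j+2}]$. Put $q_l=\sum_j\mu_j^{-1}\mathbf 1_{J_j}(l)$. No integer belongs to more than three of the sets $J_j$. Therefore $q_l\le3$ and $\sum_l q_l^2\le9\sum_j1/\mu_j$.

For $a\in[a_j,a_{j+1}]$, the interval $[a,\psi(a)]$ contains $a_{j+1}$, has length at least $\mu_j$ and lies in $[a_j,a_{j+2}]$. So it contains at least $\mu_j$ points of $J_j$ and meets at most five of the sets $J_{j'}$. Thus $1\le\sum_{l=a}^{\psi(a)}q_l\le15$.

Finally, put $p_l=\sum_{l'}2^{-|l-l'|}q_{l'}\ge q_l$. This sequence is square summable by Young's inequality and satisfies the ratio bounds. Its sum over any interval is at most $12$ plus three times the corresponding sum of the $q_l$. $\square$

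**Lemma 3.10.** *Suppose that $\Sigma<\infty$ and $\inf_n\beta_{n+1}/\beta_n>0$. Then there is a nondecreasing sequence $\{\tau_i\}$ such that the recursion*
$$t_1=0,\qquad t_{n+1}=t_n+\sum_{i\le n}\omega_i(\tau_i-t_n)_+$$
*satisfies*
$$0<\inf_n(\tau_n-t_n)\le\sup_n(\tau_n-t_n)<\infty,\qquad Q:=\sum_n\sum_{i\le n}\omega_i(\tau_i-t_n)_+^2<\infty .$$

**Proof. Step 1.** *Construction.* Fix an integer $\kappa\ge8$ with $\beta_n\ge2\beta_{n-1}/\kappa$ for all $n\geq1$. Define the level $\ell(i)\ge0$ of an index $i$ by
$$\kappa^{-\ell(i)-1}\beta_0<\beta_{i-1}\le\kappa^{-\ell(i)}\beta_0 .$$
The first index $i$ with $\ell(i)\ge l$ satisfies $\beta_{i-1}\ge2\kappa^{-l-1}\beta_0$. So every level occurs, and
$$\kappa^{-l-1}\beta_0\le\sum_{\ell(i)=l}\omega_i\le\kappa^{-l}\beta_0 . \tag{8}$$

Put $\psi(a)=\ell(\kappa^a)$ and $h(a)=\psi(a)-a$. For $\kappa^{a-1}<n\le\kappa^a$ we have $n\beta_n\ge c\kappa^{-h(a)}$. These indices therefore contribute at least $c(1+h(a)_+)^{-2}$ to $\Sigma$. Thus $h(a)\to\infty$, and Lemma 3.9 applies from some $a_0$ on.

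With its sequence $\{p_l\}$, set
$$\Theta_{-1}=0,\qquad\Theta_l=p_0+\dots+p_l,\qquad\tau_i=\Theta_{\ell(i)} .$$
Note that $p_l\to0$ and $\Theta_l\to\infty$. Since $\sum_{i\le n}\omega_i<1$, induction gives $t_n<\tau_n$ for all $n$. The sequence $\{t_n\}$ is nondecreasing, and it is unbounded because $\tau_i\to\infty$.

**Step 2.** *The sum $Q$ is finite.* Let $P_l=\{n:\Theta_{l-1}\le t_n<\Theta_l\}$, a finite interval of integers. For $n\in P_l$, only levels $l'\ge l$ contribute to the recursion, and $\Theta_{l'}-t_n\le2^{l'-l+1}p_l$. By (8) and $\kappa\ge8$,
$$\sum_{i\le n}\omega_i(\tau_i-t_n)_+^s\le C\kappa^{-l}p_l^s,\qquad n\in P_l,\quad s=1,2. \tag{9}$$

Suppose that $l$ is large, $n\in P_l$ and $n\ge\kappa^l$. Then $\ell(n)\ge\psi(l)\ge l+2$, so all indices of level $l+1$ are at most $n$. By (8), $t_{n+1}-t_n\ge c\kappa^{-l}p_l$. Hence $|P_l|\le C\kappa^l$, and (9) gives $Q\le C\sum_lp_l^2<\infty$.

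**Step 3.** *The gaps $\tau_n-t_n$.* By (9), for large $l$ a step starting in $P_l$ has length at most $p_{l+1}/2$. So, for large $l$, the sequence enters $[\Theta_{l-1},\Theta_l)$ in its lower half. By (9) again, it needs at least $c\kappa^l$ steps to leave. Together with Step 2, this shows that $c\kappa^l\le n\le C\kappa^l$ for all large $n\in P_l$.

With $a=\lfloor\log_\kappa n\rfloor$, we thus have $|l-a|\le C$. Since $p_l\to0$, it follows that
$$\tau_n-t_n=\sum_{l'=a}^{\ell(n)}p_{l'}+o(1),\qquad\psi(a)\le\ell(n)\le\psi(a+1).$$
By Lemma 3.9, the gaps lie in $[1/2,C]$ for large $n$. The finitely many remaining gaps are positive. $\square$

We now lift this recursion to a weakly null curve on the unit sphere. Dragging iterates along such a curve is a known way to defeat strong convergence; see Hundal [12] and, recently, Bauschke and Tung [13]. Here it makes the weak limit wrong.

**Theorem 3.11.** *Suppose that $\Sigma<\infty$ and $\inf_n\beta_{n+1}/\beta_n>0$, and let $H=L^2(\mathbb R)\times\mathbb R$. There is a sequence of step sizes, bounded away from $0$ and $\infty$, with the following property. For all $m\ge2$ and $\sigma\in(0,1)$, there are linear maximally monotone mappings $A_1,\dots,A_m$ with $S=\{0\}$, and a run of Algorithm 3.1 satisfying (5), such that $\{z_n\}$ converges weakly to a point that does not solve (1).*

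**Proof.** Take $\tau_n$, $t_n$ and $Q$ from Lemma 3.10, and put $\lambda_{k,n}=\lambda_n=\tau_n-t_n\in[\underline\lambda,\overline\lambda]$. For $\varepsilon>0$, let every $A_k$ be the mapping
$$A(v,\zeta)=(\varepsilon\,dv/dx,\ \zeta),\qquad (v,\zeta)\in H^1(\mathbb R)\times\mathbb R .$$
It is maximally monotone because $d/dx$ is skew-adjoint. It is injective, so $S=\{0\}$.

Let $\gamma(t)\in L^2(\mathbb R)$ be the function $x\mapsto(2/\pi)^{1/4}e^{-(x-t)^2}$. Then $\langle\gamma(t),\gamma(\tau)\rangle=e^{-(\tau-t)^2/2}$, and hence
$$\|\gamma'(t)\|=1,\qquad\|\gamma''(t)\|=\sqrt3,\qquad\langle\gamma(t),-\gamma'(\tau)\rangle=(\tau-t)e^{-(\tau-t)^2/2}.$$
Also, the $x$-derivative of $\gamma(t)$ is $-\gamma'(t)$.

Choose $z_1=(\gamma(0),\varepsilon^2)$, $w_{k,1}=0$, and the graph points
$$x_{k,n}=(\gamma(\varepsilon\tau_n),0),\qquad y_{k,n}=(-\varepsilon\gamma'(\varepsilon\tau_n),0).$$
These define the errors in Step 1 of the algorithm. It remains to verify (5) and to locate the limit.

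We have $\varphi_i(z,w)=m\langle z,y_{1,i}\rangle$. Consequently $w_{k,n}=0$ and $z_n=(v_n,\varepsilon^2)$ for all $n$, where $v_{n+1}=G_nv_n$ and
$$G_nv=v+\sum_{i\le n}\omega_i\langle v,-\gamma'(\varepsilon\tau_i)\rangle_+\,\gamma'(\varepsilon\tau_i).$$
Each $G_n$ is a convex combination of the identity and projections, so it is nonexpansive.

Fix $n$ and put $s_i=\varepsilon(\tau_i-t_n)_+$. Then
$$G_n\gamma(\varepsilon t_n)=\gamma(\varepsilon t_n)+\sum_{i\le n}\omega_is_ie^{-s_i^2/2}\gamma'(\varepsilon\tau_i).$$
Since $1-e^{-s^2/2}\le s$ for $s\geq0$, replacing each vector $s_ie^{-s_i^2/2}\gamma'(\varepsilon\tau_i)$ by $s_i\gamma'(\varepsilon t_n)$ changes it by at most $(1+\sqrt3)s_i^2$ in norm.

Moreover, $\Delta=\sum_{i\le n}\omega_is_i$ equals $\varepsilon(t_{n+1}-t_n)$, and $\Delta^2\le\sum_{i\le n}\omega_is_i^2$. By Taylor's formula, $\gamma(\varepsilon t_n)+\Delta\gamma'(\varepsilon t_n)$ is within $\frac{\sqrt3}2\Delta^2$ of $\gamma(\varepsilon t_{n+1})$. Therefore
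$$\|G_n\gamma(\varepsilon t_n)-\gamma(\varepsilon t_{n+1})\|\le4\varepsilon^2\sum_{i\le n}\omega_i(\tau_i-t_n)_+^2 .$$
Nonexpansiveness now gives $\|v_n-\gamma(\varepsilon t_n)\|\le4Q\varepsilon^2$ for all $n$.

The errors are
$$e_{k,n}=\big(\gamma(\varepsilon\tau_n)-\varepsilon\lambda_n\gamma'(\varepsilon\tau_n)-v_n,\ -\varepsilon^2\big).$$
As $\tau_n-\lambda_n=t_n$, Taylor's formula yields
$$\|e_{k,n}\|\le(\overline\lambda^2+4Q+1)\varepsilon^2,\qquad\text{whereas}\qquad\lambda_n\|y_{k,n}-w_{k,n}\|\ge\underline\lambda\varepsilon . \tag{10}$$
So (5) holds when $\varepsilon$ is small enough.

By Lemma 3.2, $\{z_n\}$ converges weakly. The real coordinate of its limit is $\varepsilon^2\ne0$, while $0$ is the only solution of (1). $\square$

**Remark 3.12.** The half-spaces in this proof, and hence the iterates, do not involve the step sizes. For small $\varepsilon$, (10) shows that $\langle z_n-x_{k,n},y_{k,n}\rangle$ is bounded below by a positive constant, and both vectors are bounded. So the same run also satisfies (5) with the constant step size $1$, for some $\sigma<1$.

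Theorems 3.8 and 3.11 together answer the second part of Question 1.

**Corollary 3.13.** *Let $\inf_n\beta_{n+1}/\beta_n>0$, and fix $m\ge2$ and $\sigma\in(0,1)$. The following are equivalent.*

*(i) For every Hilbert space, every problem (1) with a solution, and all step sizes bounded away from $0$ and $\infty$, every run of Algorithm 3.1 satisfying (5) converges weakly to a point of $S$.*

*(ii) $\Sigma=\infty$.*

## 4 Application to convex minimization

Let $g_1,\dots,g_m:H\to\mathbb R$ be continuous convex functions whose sum has a minimizer, and take $A_k=\partial g_k$. With exact resolvents, Step 1 of Algorithm 3.1 reads
$$x_{k,n}=\operatorname{prox}_{\lambda_{k,n}g_k}(z_n+\lambda_{k,n}w_{k,n}),\qquad y_{k,n}=w_{k,n}+\frac{z_n-x_{k,n}}{\lambda_{k,n}} .$$

**Theorem 4.1.** *Run Algorithm 3.1 with $A_k=\partial g_k$. Suppose either that the errors tend to zero, or that $\Sigma=\infty$ and (5) holds for some $\sigma<1$. Then $\{z_n\}$ converges weakly to a minimizer of $g_1+\dots+g_m$.*

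**Proof.** The subdifferentials are maximally monotone, and $\partial(\sum_k g_k)=\sum_k\partial g_k$ by continuity [8]. Thus the solutions of (1) are exactly the minimizers, and $S\ne\emptyset$. Apply Corollary 3.5 or Theorem 3.8. $\square$

## 5 Examples

All the weights below satisfy $\inf_n\beta_{n+1}/\beta_n>0$. With exact resolvents, each of them gives weak convergence to a solution. We say that they *tolerate relative errors* if Corollary 3.13(i) holds.

**Example 5.1.** Let $\beta_n=(n+1)^{-p}$ with $p>0$. For $p\le1$ the logarithms in $\Sigma$ are bounded, and for $p>1$ they are asymptotic to $(p-1)\log n$. So these weights tolerate relative errors exactly when $p\le1$. Up to a shift of the index, the choice made in [6, Example 5.1] is the borderline case $p=1$.

**Example 5.2.** Let $\beta_n=(n+1)^{-1}\exp(-\log^\gamma(n+1))$ with $\gamma>0$. The terms of $\Sigma$ are asymptotic to $1/(n\log^{2\gamma}n)$. So these weights tolerate relative errors exactly when $\gamma\le1/2$. In particular, the threshold is not given by the divergence of $\sum\beta_n$, since that series converges for every $\gamma>0$.

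**Example 5.3.** The geometric weights $\omega_i=2^{-i}$ give $\Sigma<\infty$. They tolerate no positive relative error, however small.

## 6 Conclusion

For solvable problems and step sizes bounded away from $0$ and $\infty$, the contraction in (2) is not needed to reach a solution in the weak topology, provided the resolvent errors tend to zero. Under relative errors it can be dropped when $\Sigma=\infty$. Among weights with $\inf_n\beta_{n+1}/\beta_n>0$, this condition is also necessary for a guarantee covering all problems and step sizes.

We have not determined whether this restriction on the weights can be removed from Theorem 3.11. We also do not know whether $r_n\to0$ always holds for exact resolvents; the proof of Theorem 3.4 avoids that question.

## References

[1] J. Eckstein and B. F. Svaiter, *General projective splitting methods for sums of maximal monotone operators*, SIAM J. Control Optim. **48** (2009), 787–811.

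[2] P. L. Combettes and J. Eckstein, *Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions*, Math. Program. **168** (2018), 645–672.

[3] P. R. Johnstone and J. Eckstein, *Projective splitting with forward steps: asynchronous and block-iterative operator splitting*, arXiv:1803.07043.

[4] M. Marques Alves, M. Geremia, and R. T. Marcavillaca, *A relative-error inertial-relaxed inexact projective splitting algorithm*, arXiv:2002.07878.

[5] P. L. Combettes, *The geometry of monotone operator splitting methods*, Acta Numer. **33** (2024), 487–632.

[6] G. B. Wega, H. Zegeye, and O. A. Boikanyo, *A strong convergence theorem for a zero of the sum of a finite family of maximally monotone mappings*, Demonstr. Math. **53** (2020), DOI: 10.1515/dema-2020-0010.

[7] P. L. Combettes, *Hilbertian convex feasibility problem: convergence of projection methods*, Appl. Math. Optim. **35** (1997), 311–330.

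[8] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[9] A. D. Ioffe and V. M. Tihomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[10] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (1988), 59–65.

[11] M. V. Solodov and B. F. Svaiter, *A unified framework for some inexact proximal point algorithms*, Numer. Funct. Anal. Optim. **22** (2001), 1013–1035.

[12] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[13] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491.
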